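\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools,indentfirst,enumerate,dsfont,hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathds{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries Information lost by block counts\\in the Chinese restaurant process}
\author{Claude}
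\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-40pt}

\subsection*{Abstract}
We ask how much of a Chinese restaurant partition of $\{1,\ldots,n\}$ remains unknown to an observer who has seen all block counts at all times. For a fixed parameter $\theta>0$, the missing information is asymptotic in probability to $2\theta^2\log n\log\log n$ bits and has $1$-stable fluctuations, although its mean is of order $\log^2n$. If blocks are followed only up to a size $N\to\infty$, the fluctuations change from Gaussian to stable at $N\asymp\log^2n$. For every reconstruction compatible with the counts, the number of misplaced elements divided by $\log^2n$ has the same $\frac12$-stable limit. In the two-parameter process with $0<\alpha<1$, the missing information is a.s.\ asymptotic to an explicit constant times the number of blocks raised to the power $\frac2{1+\alpha}$.

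\section{Introduction}

The Chinese restaurant process (CRP) with parameter $\theta>0$ builds random partitions $\Pc_n$ of the sets $[n]=\{1,\ldots,n\}$ one element at a time. Given $\Pc_n$, the element $n+1$ is added to a block $B$ with probability $\frac{|B|}{\theta+n}$ and forms a block of its own with probability $\frac\theta{\theta+n}$; see Chapter~3 of \cite{P06}. The law of $\Pc_n$ is the Ewens distribution. The probability it assigns to a partition $\pi$ depends only on the block counts $C_k(\pi)$, $k\in\N$, where $C_k(\pi)$ is the number of blocks of size $k$.

These counts are well understood. Their Poisson approximation at a single time is treated in \cite{ABT03}, and their evolution was described through a series of infinite-server queues by Gnedin and Stark \cite{GS23}. For the two-parameter CRP with $0<\alpha<1$, Banderier, Kuba and Wallner \cite{BKW24} found a phase transition for $C_k(\Pc_n)$ at $k\asymp n^{\alpha/(1+\alpha)}$. Garza and Wang \cite{GW26} recently obtained functional limit theorems for a single such count in a short time window.

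Galganov and Ilienko \cite{GI25} turned from the counts to the composition of blocks. They recorded the first $N+1$ elements of each block and proved, for fixed $N$, that the resulting point measure has a Poisson scaling limit. They stress that this measure says more than the process of block counts. Our question is \emph{how much more}. If all the counts are known at all times up to $n$, how many compositions remain possible, and how far from the truth can they be?

Information is lost exactly when a block grows while another block has the same size. For instance, the counts never distinguish $\{\{1,3\},\{2\}\}$ from $\{\{1\},\{2,3\}\}$. Since $\Pc_n$ has about $\theta\log n$ blocks and large blocks rarely have equal sizes, one might expect a loss of order $\log n$ with Gaussian fluctuations. We show that the typical loss is of order $\log n\log\log n$, that its mean is of order $\log^2n$, and that its fluctuations are $1$-stable. These fluctuations come from a few pairs of blocks that keep drawing level until their sizes are of order $\log^2n$, so they cannot be seen in a scaling limit with fixed $N$.

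The closest earlier work is of two kinds. The history of the counts is a standard Young tableau, and Prasad and Ram \cite{PR21} gave a product formula for the number of set partitions with a given tableau. We study this number for the random tableau of the CRP. Ties in a single two-colour P\'olya urn were analysed by Antal, Ben-Naim and Krapivsky \cite{ABK10} and by Jiang et al.\ \cite{JSFRT15}. The latter found the power tails of the number of ties and of the time of the last tie, which are responsible for our indices $1$ and $\frac12$. To our knowledge, neither the total loss of information in the CRP nor the reconstruction problem has been considered before.

The limit theorems for the loss are stated in Section~\ref{sec2} and proved in Section~\ref{sec3}. Section~\ref{sec4} deals with reconstruction errors and with the two-parameter process.

\section{Preliminaries and main results}\label{sec2}

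Let $\pi$ be a partition of $[n]$, and let $\pi|_m$ be its restriction to $[m]$. The \emph{history} of $\pi$ is the array $\bigl(C_k(\pi|_m),\,k\in\N,\,m\in[n]\bigr)$. Two partitions are \emph{compatible} if their histories coincide, and $\Fc_n$ denotes the class of all partitions compatible with $\Pc_n$. They all have the same Ewens probability. Hence, given its history, $\Pc_n$ is uniformly distributed on $\Fc_n$.

For $N\in\N$, let $\pi^{(N)}$ be obtained from $\pi$ by keeping only the $N+1$ smallest elements of each block; smaller blocks are kept entirely. Thus $\Pc_n^{(N)}$ is the part of the composition studied in \cite{GI25} that is visible by time $n$. Put
\[
H_n=\log_2|\Fc_n|,\qquad H_n^{(N)}=\log_2\bigl|\{\pi^{(N)}:\pi\in\Fc_n\}\bigr|.
\]
These are the numbers of bits that must be added to the history in order to specify $\Pc_n$ and $\Pc_n^{(N)}$. In particular, $\E H_n$ is the conditional entropy of $\Pc_n$ given its history.

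We say that the $k$th smallest element of a block has \emph{rank} $k$, and call the next element of that block, if there is one, its \emph{successor}. Knowing the history is the same as knowing all ranks. To build a member of $\Fc_n$, one goes through the elements in increasing order and makes each element $m$ of rank $k+1\ge2$ the successor of an earlier element of rank $k$ that has none yet. There are always $C_k(\Pc_{m-1})$ candidates, and $\pi^{(N)}$ records precisely the choices with $k\le N$. Therefore,
\begin{equation}\label{eq:prod}
H_n^{(N)}=\sum_{k=1}^N\ \sum_{m\le n\text{ of rank }k+1}\log_2C_k(\Pc_{m-1}),
\end{equation}
and $H_n$ is given by the same formula with $N=\infty$. In the latter case, this is Theorem~2.10 in \cite{PR21}.

Let $Z_z$ be a Poisson variable with mean $z$, and define
\[
F(z)=\E\log_2(1+Z_z),\qquad G(z)=z-F(z),\qquad
\mu_N=\theta\sum_{k=1}^NF\Bigl(\frac\theta k\Bigr),\qquad
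\kappa_N=\theta\sum_{k=1}^NG\Bigl(\frac\theta k\Bigr).
\]
We will see that $0\le G(z)\le z^2/2$, so $\kappa=\lim_{N\to\infty}\kappa_N$ is finite. Let $\Nc$ be standard normal, and let $\Lambda$ follow the Landau distribution, that is, the $1$-stable law with
\[
\E\,\e^{\ii u\Lambda}=\exp\Bigl\{-\frac\pi2|u|-\ii u\log|u|\Bigr\}.
\]
Logarithms without a subscript are natural, and $\theta$ is fixed throughout.

\begin{theorem}\label{th:main}
As $n\to\infty$,
\begin{equation}\label{eq:main}
\frac{H_n}{2\theta^2\log n}-\log\log n\dto\Lambda+2\log\theta-\frac{\kappa}{2\theta^2},
\end{equation}
whereas
\begin{equation}\label{eq:mean}
\E H_n=\frac{\theta^2}2\log^2n+O(\log n).
\end{equation}
\end{theorem}

Thus the counts typically leave $2^{(2\theta^2+o(1))\log n\log\log n}$ possibilities for $\Pc_n$, a barely superpolynomial number. The next theorem shows how the stable law emerges as larger blocks are taken into account.

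\begin{theorem}\label{th:N}
Let $N=N(n)\to\infty$.
\begin{enumerate}[(i)]
\item If $N/\log^2n\to0$, then
\[
\frac{H_n^{(N)}-\mu_N\log n}{2\theta(\pi N)^{1/4}\sqrt{\log n}}\dto\Nc.
\]
\item If $N/\log^2n\to c\in(0,+\infty)$, then $H_n^{(N)}/\log n-\mu_N$ converges in distribution to the infinitely divisible law with characteristic function
\[
\exp\Bigl\{2\theta^2\,\ii u\int_0^{+\infty}\frac{\e^{\ii ux}-1}x\,\e^{-x^2/(4c)}\,\dd x\Bigr\}.
\]
\item If $N/\log^2n\to\infty$, then $\PP\{H_n^{(N)}=H_n\}\to1$, and so \eqref{eq:main} holds for $H_n^{(N)}$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{th:main} and \ref{th:N}}\label{sec3}

From now on, $L=\log n$ and $K=\lfloor L^{5/2}\rfloor$. We use the classical embedding of the CRP into a Yule process with immigration; see \cite{T87,GS23}. Let $Q$ be the law of a sequence $\tau=(\tau_1,\tau_2,\ldots)$ of independent exponential variables with rates $1,2,\ldots$, and let $\eta$ be a Poisson process of atoms $x=(b,\tau)$ with intensity
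\[
\lambda(\dd x)=\theta\,\1\{b\ge0\}\,\dd b\,Q(\dd\tau).
\]
The atom $x$ represents a block born at time $b=b(x)$, which has size $k$ during
\[
I_k(x)=[s_{k-1}(x),s_k(x)),\qquad s_k(x)=b+\tau_1+\ldots+\tau_k.
\]
Let $T_1<T_2<\ldots$ list all times $s_k(x)$ with $x\in\eta$ and $k\ge0$. Putting two indices into one block when their times come from the same atom produces the CRP. Since $T_n$ is a sum of independent exponential variables with rates $\theta,\ldots,\theta+n-1$,
\begin{equation}\label{eq:Tn}
T_n=L+O_\PP(1).
\end{equation}
Recall also that $\tau_1+\ldots+\tau_k$ has distribution function $(1-\e^{-s})^k$.

\begin{remark}
If births are allowed on all of $\R$, the image of $\eta$ under $x\mapsto(\e^{s_0(x)},\ldots,\e^{s_N(x)})$ has intensity $\theta N!\,y^{-N-1}\,\dd x_1\ldots\dd x_N\,\dd y$ on $\{0<x_1<\ldots<x_N<y\}$. This is the limiting measure of \cite{GI25}.
\end{remark}

We will use the univariate and multivariate Mecke equations and the Poincar\'e inequality (Theorems 4.1, 4.4 and 18.7 in \cite{LP18}). The latter states that, for square-integrable $f(\eta)$,
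\begin{equation}\label{eq:poinc}
\Var f(\eta)\le\int\E\bigl(f(\eta+\delta_x)-f(\eta)\bigr)^2\,\lambda(\dd x).
\end{equation}

The proofs rest on three lemmas. The first describes one pair of blocks, the second handles sums over pairs, and the third reduces $H_n^{(N)}$ to such a sum.

For two atoms $x,y$, let $\omega(x,y)$ be the lattice path from $(0,0)$ traced by the sizes of the older and the younger block. The pair has a \emph{tie at size $k\ge1$} if this path visits $(k,k)$ or, equivalently, if $I_k(x)\cap I_k(y)\ne\varnothing$. Denote by $h$ the number of ties, by $h_N$ the number of ties at sizes up to $N$, and by $\ell$ the size at the last tie, with $\ell=0$ if there are none. The block that is first to reach size $\ell+1$ is the \emph{winner}. Let $\nu$ be the number of sizes $k\in[\ell]$ that the other block reaches first. Define a measure on paths by
\[
\rho(\cdot)=\int_0^{+\infty}(Q\otimes Q)\bigl\{\omega\bigl((0,\tau),(s,\tau')\bigr)\in\cdot\bigr\}\,\dd s.
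\]
By the Mecke equation, for any $\chi\ge0$ and any interval $I\subset[0,+\infty)$,
\begin{equation}\label{eq:first}
\E\sum_{\{x,y\}\subset\eta:\ b(x)\wedge b(y)\in I}\chi(\omega(x,y))=\theta^2|I|\int\chi\,\dd\rho.
\end{equation}

Put $u_k=4^{-k}\binom{2k}k$, and let $J_k$ be the number of returns to zero, including the final one, of a simple random walk bridge of length $2k$. Then $u_k\PP\{J_k=j\}$ is the probability that the $j$th return of a simple random walk occurs at time $2k$. By Sections III.7 and XI.3 of \cite{F68},
\begin{equation}\label{eq:feller}
u_k\PP\{J_k=j\}=\frac j{2k-j}\binom{2k-j}k2^{j-2k},\qquad
\sum_{k\ge j}u_k\PP\{J_k=j\}\,y^k=\bigl(1-\sqrt{1-y}\bigr)^j.
\end{equation}
The first formula is equivalent to
\[
\PP\{J_k\ge j\}=\prod_{i=0}^{j-1}\Bigl(1-\frac i{2k-i}\Bigr),\qquad j\in[k],
\]
and this product is at most $\e^{-j(j-1)/(4k)}$. Consequently,
\begin{equation}\label{eq:ray}
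J_k/\sqrt k\dto Y,\quad\text{where }\ \PP\{Y>x\}=\e^{-x^2/4},\qquad \E J_k\sim\sqrt{\pi k},\qquad\E J_k^2=O(k).
\end{equation}

\begin{lemma}\label{lem:pair}~
\begin{enumerate}[(i)]
\item For $N\in\N$ and any function $f$ with $f(0)=0$,
\[
\int f(h_N)\,\dd\rho=\sum_{k=1}^N\frac1k\,\E\bigl(f(J_k)-f(J_k-1)\bigr).
\]
\item We have $\ell<\infty$ $\rho$-a.e., and $\rho\{\ell=k,\nu=j\}=\frac{u_k}{k(k+1)}$ for $k\ge1$ and $0\le j\le k$. In particular, $\rho\{\ell\ge1\}<\infty$ and
\begin{equation}\label{eq:tails}
\rho\{\ell\ge k\}\sim\frac2{\sqrt{\pi k}},\qquad\rho\{\nu\ge k\}\sim\frac4{3\sqrt{\pi k}},\qquad k\to\infty.
\end{equation}
\item For $|z|=1$, $z\ne1$, with the principal branch of the logarithm,
\[
\int(z^h-1)\,\dd\rho=\frac{2(1-z)\log\bigl(2(1-z)\bigr)}{2z-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The event that the older block has size $j$ at the birth of the younger one has $\rho$-measure $\E\tau_j=1/j$. From then on, the path is a P\'olya urn started at $(j,1)$. Hence a given initial segment that leaves the horizontal axis at $(j,0)$ and ends at $(k,k)$ has measure
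\[
\frac1j\cdot\frac{(k-1)!}{(j-1)!}\cdot(k-1)!\cdot\frac{j!}{(2k-1)!}=\frac2{k\binom{2k}k},
\]
regardless of $j$. There are $\frac12\binom{2k}k$ possible segments. So a tie at size $k$ has measure $1/k$, and, given this tie, the initial segment is a uniform bridge up to reflection. This gives (i), because the $j$th tie contributes $f(j)-f(j-1)$ to $f(h_N)$.

After $(k,k)$, the path is independent of its past. Its steps are conditionally i.i.d.\ and horizontal with probability $p$, where $p$ is $\mathsf{Beta}(k,k)$-distributed. As $p\ne\frac12$ a.s., there are only finitely many further ties. The probability that there are none is
\[
\E|2p-1|=\frac2{B(k,k)}\int_{1/2}^1(2p-1)\bigl(p(1-p)\bigr)^{k-1}\,\dd p=\frac{2\cdot4^{-k}}{kB(k,k)}=u_k,
\]
and in that case each block is equally likely to win. Thus $\rho\{\ell=k\}=u_k/k$, and, given $\ell=k$, the lead of the winner during the first $2k$ steps is a uniform bridge. Exactly $2\nu$ of its steps lie below the axis. By the Chung--Feller theorem (Section III.9 in \cite{F68}), $\nu$ is then uniform on $\{0,\ldots,k\}$. Summation with $u_k\sim(\pi k)^{-1/2}$ yields \eqref{eq:tails}.

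Finally, by \eqref{eq:feller} and the substitution $y=r(2-r)$, for $j\ge1$,
\[
\rho\{h=j\}=\sum_{k\ge j}\frac{u_k}k\,\PP\{J_k=j\}=\int_0^1\bigl(1-\sqrt{1-y}\bigr)^j\,\frac{\dd y}y=\int_0^1\frac{2r^{j-1}(1-r)}{2-r}\,\dd r.
\]
Multiplying by $z^j-1$ and summing over $j$, we get $2(z-1)\int_0^1\frac{\dd r}{(2-r)(1-zr)}$, and partial fractions give (iii).
\end{proof}

Call a measurable function $\chi$ on paths a \emph{kernel} if it is bounded, non-negative, and vanishes when $\ell=0$. Set
\[
U(\chi)=\sum_{\{x,y\}\subset\eta:\ b(x)\wedge b(y)\le L}\chi(\omega(x,y)),\qquad
\gamma_\chi(\tau)=\theta\int_\R\int\chi\bigl(\omega((0,\tau),(s,\tau'))\bigr)\,Q(\dd\tau')\,\dd s,
\]
and let $\|\cdot\|$ be the norm in $L^2(Q)$. The next lemma gives a condition under which the pairs can be treated as independent. Compound Poisson and stable approximations of this type for Poisson $U$-statistics were developed by Decreusefond, Schulte and Th\"ale \cite{DST16}. The form we need has a short direct proof.

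\begin{lemma}\label{lem:U}
Let $\chi_n$ be kernels with $L\|\gamma_{\chi_n}\|^2\to0$, and put
\[
\psi_n(u)=\theta^2L\int(\e^{\ii u\chi_n}-1)\,\dd\rho.
\]
Suppose that $\psi_n(u)-\ii ua_n\to\Psi(u)$ for all $u\in\R$, where $a_n\in\R$ and $\Psi$ is continuous. Then $U(\chi_n)-a_n$ converges in distribution to the law with characteristic function $\e^\Psi$.
\end{lemma}

\begin{proof}
Write $U=U(\chi_n)$ and
\[
f(x,y)=\chi_n(\omega(x,y))\,\1\{b(x)\wedge b(y)\le L\},\qquad S_x=\sum_{y\in\eta}f(x,y),\qquad g(x)=\E S_x.
\]
Clearly, $g(b,\tau)\le\gamma_{\chi_n}(\tau)$. For each $s\in\R$, the set of $b$ with $0\le b\wedge(b+s)\le L$ has length $L$, so $\int_0^{+\infty} g(b,\tau)\,\dd b=L\gamma_{\chi_n}(\tau)$. Hence $\int g^2\,\dd\lambda\le\theta L\|\gamma_{\chi_n}\|^2\to0$.

Since $\E U<\infty$, the function $\phi_n(v)=\E\,\e^{\ii vU}$ is differentiable, and the Mecke equation gives
\[
\phi_n'(v)=\frac\ii2\iint f(x,y)\,\e^{\ii vf(x,y)}\,\E\,\e^{\ii v(U+S_x+S_y)}\,\lambda(\dd x)\,\lambda(\dd y).
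\]
If $S_x+S_y$ is dropped, the right-hand side becomes $\psi_n'(v)\phi_n(v)$. Therefore,
\[
|\phi_n'(v)-\psi_n'(v)\phi_n(v)|\le\frac{|v|}2\iint f(x,y)\bigl(g(x)+g(y)\bigr)\,\lambda(\dd x)\,\lambda(\dd y)=|v|\int g^2\,\dd\lambda.
\]
Integrating the derivative of $\phi_n\e^{-\psi_n}$, we obtain
\[
\bigl|\phi_n(u)\e^{-\psi_n(u)}-1\bigr|\le\frac{u^2}2\,\sup_{|v|\le|u|}\bigl|\e^{-\psi_n(v)}\bigr|\int g^2\,\dd\lambda.
\]
The functions $\e^{\psi_n(v)-\ii va_n}$ are characteristic functions of shifted compound Poisson laws, so their convergence to the continuous function $\e^{\Psi}$ is locally uniform. As $\e^\Psi$ has no zeros, the supremum stays bounded, and the claim follows.
\end{proof}

Given $\tau$ and $\tau'$, the shifts $s$ that produce a tie at size $k$ form an interval of length $\tau_k+\tau_k'$. Thus
\begin{equation}\label{eq:gammah}
\gamma_{h_N}(\tau)=\theta\sum_{k=1}^N\Bigl(\tau_k+\frac1k\Bigr),\qquad\|\gamma_{h_N}\|=O(\log N),\qquad N\ge2.
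\end{equation}

\begin{lemma}\label{lem:red}
For any sequence $N=N(n)$ with $2\le N\le K$,
\[
H_n^{(N)}=U(h_N)-\kappa_NL+O_\PP\bigl(\sqrt L\log N\bigr).
\]
\end{lemma}

\begin{proof}
Let $\varphi(j)=j-\log_2(1+j)$. Then $\varphi(0)=0$ and
\begin{equation}\label{eq:phi}
0\le\varphi(j+1)-\varphi(j)\le\1\{j\ge1\},\qquad j\ge0.
\end{equation}
As $G(z)=\E\varphi(Z_z)$, it follows that $0\le G'(z)\le z$. Hence $0\le G(z)\le z^2/2$ and $0\le(zG(z))'\le3z^2/2$.

Let $c_k(x)$ be the number of atoms $y\ne x$ of $\eta$ with $s_k(x)\in I_k(y)$. Define $X_k(t)$, $V_k(t)$ and $R_k(t)$ as the sums of $\log_2(1+c_k(x))$, $c_k(x)$ and $\varphi(c_k(x))$, respectively, over all $x\in\eta$ with $s_k(x)\le t$. Then $X_k=V_k-R_k$, and \eqref{eq:prod} reads
\begin{equation}\label{eq:HX}
H_n^{(N)}=\sum_{k=1}^NX_k(T_n).
\end{equation}
The number of blocks of size $k$ at time $s$ is Poisson with mean $m_k(s)=\frac\theta k(1-\e^{-s})^k$, and the times $s_k(x)$ have intensity $km_k(s)$. By the Mecke equation,
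\begin{equation}\label{eq:means}
\E X_k(t)=\int_0^tkm_kF(m_k)\,\dd s,\quad
\E V_k(t)=\int_0^tkm_k^2\,\dd s,\quad
\E R_k(t)=\int_0^tkm_kG(m_k)\,\dd s.
\end{equation}
Since $F(z)\le z$, the non-decreasing process $\sum_{k\le N}X_k$ has mean increment $O(\log N)$ over any interval of bounded length. In view of \eqref{eq:Tn}, replacing $T_n$ with $L$ in \eqref{eq:HX} thus costs $O_\PP(\log N)$.

Next, $V_k(L)$ counts the pairs that have a tie at size $k$ ending by time $L$. So the difference $U(h_N)-\sum_{k\le N}V_k(L)$ is non-negative. By \eqref{eq:first}, Lemma~\ref{lem:pair}(i) and \eqref{eq:means}, its mean is
\[
\sum_{k=1}^N\frac{\theta^2}k\int_0^L\bigl(1-(1-\e^{-s})^{2k}\bigr)\,\dd s=O(\log^2N)=O\bigl(\sqrt L\log N\bigr).
\]
Here we used that $\int_0^{+\infty}(1-(1-\e^{-s})^j)\,\dd s=1+\frac12+\ldots+\frac1j$.

It remains to consider $R_k(L)$. The same integral and the bound on $(zG(z))'$ give
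\[
0\le\theta L\,G(\theta/k)-\E R_k(L)\le\frac{3\theta^3(1+\log k)}{2k^2},
\]
so that $\sum_{k\le N}\E R_k(L)=\kappa_NL+O(1)$. Now add an atom $x$ to $\eta$, and let $W$ be the number of atoms of $\eta$ tied with $x$ at size $k$. This variable is Poisson with mean at most $\theta(\tau_k+1/k)$. Each atom $y$ counted by $W$ either contributes $1$ to $c_k(x)$ or has its own value $c_k(y)$ increased by $1$. By \eqref{eq:phi}, $R_k(L)$ increases by at most $W$, and it does not change if $W\le1$ or $b(x)>L$. Since $W^2\1\{W\ge2\}\le2W(W-1)$, inequality \eqref{eq:poinc} yields
\[
\Var R_k(L)\le2\theta^3L\,\E(\tau_k+1/k)^2=\frac{10\,\theta^3L}{k^2}.
\]
By Minkowski's inequality, the standard deviation of $\sum_{k\le N}R_k(L)$ is $O(\sqrt L\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:N}]
If $H_n^{(N)}\ne H_n$ and $T_n\le2L$, then some pair born by time $2L$ has $\ell>N$. By \eqref{eq:first} and \eqref{eq:tails}, the latter has probability $O(L/\sqrt N)$. This proves the first assertion of (iii); the second will follow from Theorem~\ref{th:main}.

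Put $\sigma=2\theta(\pi N)^{1/4}\sqrt L$ in case (i) and $\sigma=L$ in case (ii). In both cases, $N\le K$ eventually and $\sqrt L\log N=o(\sigma)$. We apply Lemma~\ref{lem:U} with
\[
\chi_n=\frac{h_N}\sigma,\qquad a_n=\frac{\theta^2L}\sigma\sum_{k=1}^N\frac1k=\frac{(\mu_N+\kappa_N)L}\sigma.
\]
The condition $L\|\gamma_{\chi_n}\|^2\to0$ holds by \eqref{eq:gammah}, and Lemma~\ref{lem:red} shows that
\[
\frac{H_n^{(N)}-\mu_NL}\sigma=U(\chi_n)-a_n+o_\PP(1).
\]
Lemma~\ref{lem:pair}(i) with $f(j)=\e^{\ii uj/\sigma}-1-\ii uj/\sigma$ gives
\begin{equation}\label{eq:psi}
\psi_n(u)-\ii ua_n=\frac{\ii u\theta^2L}\sigma\sum_{k=1}^N\frac{\E\,\e^{\ii uJ_k/\sigma}-1}k+O\Bigl(\frac{L\log N}{\sigma^2}\Bigr),
\end{equation}
where the error tends to zero.

In case (i), by \eqref{eq:ray}, the main term in \eqref{eq:psi} equals
\[
-\frac{u^2\theta^2L}{\sigma^2}\sum_{k=1}^N\frac{\E J_k}k+O\Bigl(\frac{LN}{\sigma^3}\Bigr)
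=-\frac{u^2}2+o(1)+O\Bigl(\frac{N^{1/4}}{\sqrt L}\Bigr)\to-\frac{u^2}2.
\]
In case (ii), write the sum as an integral over $y$ with $k=\lceil yL^2\rceil$. By \eqref{eq:ray}, the integrand is $O(y^{-1/2})$. By dominated convergence, the main term tends to
\[
\ii u\theta^2\int_0^c\bigl(\E\,\e^{\ii u\sqrt y\,Y}-1\bigr)\frac{\dd y}y
=\ii u\theta^2\int_0^{+\infty}(\e^{\ii ux}-1)\int_0^c\frac x{2y^2}\,\e^{-x^2/(4y)}\,\dd y\,\dd x.
\]
The inner integral equals $\frac2x\e^{-x^2/(4c)}$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We have just shown that $\PP\{H_n=H_n^{(K)}\}\to1$. Hence, by Lemma~\ref{lem:red},
\[
H_n=U(h_K)-\kappa L+o_\PP(L).
\]
Take $\chi_n=h_K/(2\theta^2L)$, for which $L\|\gamma_{\chi_n}\|^2\to0$ by \eqref{eq:gammah}. Replacing $h_K$ with $h$ changes $\psi_n(u)$ by at most $2\theta^2L\,\rho\{\ell>K\}=o(1)$. So, for $u\ne0$, Lemma~\ref{lem:pair}(iii) with $z=\exp\{\ii u/(2\theta^2L)\}$ yields
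\[
\psi_n(u)=-\ii u\log\Bigl(\frac{-\ii u}{\theta^2L}\Bigr)+o(1)=\ii u\log(\theta^2L)-\frac\pi2|u|-\ii u\log|u|+o(1).
\]
By Lemma~\ref{lem:U}, $U(\chi_n)-\log(\theta^2L)\dto\Lambda$, which proves \eqref{eq:main}.

For the mean, we return to discrete time. By \eqref{eq:prod}, with $0\log_20=0$,
\[
\E H_n=\sum_{m=1}^{n-1}\frac1{\theta+m}\sum_{k\ge1}k\,\E\bigl[C_k(\Pc_m)\log_2C_k(\Pc_m)\bigr].
\]
Let $j^{\underline r}$ denote the falling factorial. By \eqref{eq:phi}, $0\le j^{\underline2}-j\log_2j\le j^{\underline3}$ for all integers $j\ge0$. Watterson's formula (see \cite{W74} or Chapter~5 of \cite{ABT03}) states that
\[
\E\,C_k(\Pc_m)^{\underline r}=\Bigl(\frac\theta k\Bigr)^r\,\frac{w_{m-rk}}{w_m}\,\1\{rk\le m\},\qquad w_j=\frac{\Gamma(\theta+j)}{\Gamma(\theta)\,j!}.
\]
Let $r\in\{2,3\}$. For $k\le m/(2r)$, the ratio $w_{m-rk}/w_m$ is $1+O(k/m)$. Since $\sum_{j\le m}w_j=O(mw_m)$, the remaining $k$ contribute $O(1)$ to $\sum_kk\,\E\,C_k(\Pc_m)^{\underline r}$. This sum is therefore $\theta^2\log m+O(1)$ for $r=2$ and $O(1)$ for $r=3$. Thus $\E H_n=\sum_{m<n}\frac{\theta^2\log m+O(1)}{\theta+m}$, and \eqref{eq:mean} follows.
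\end{proof}

\section{Further limit theorems}\label{sec4}

\subsection{Reconstruction from block counts}

We now measure the uncertainty in elements rather than bits. For partitions $\pi',\pi''$ of the same set, let $d(\pi',\pi'')$ be the least number of elements whose removal makes them equal. This is a metric. An \emph{estimator} is a partition of $[n]$ chosen as a function of the history of $\Pc_n$. It is \emph{compatible} if it always belongs to $\Fc_n$.

\begin{proposition}\label{prop:rec}
As $n\to\infty$,
\begin{enumerate}[(i)]
\item $\displaystyle\frac1{\log^2n}\max_{\pi\in\Fc_n}d(\pi,\Pc_n)\dto\frac{4\theta^4}{\Nc^2}$;
\item $\displaystyle\frac{d(\widehat\Pc_n,\Pc_n)}{\log^2n}\dto\frac{16\,\theta^4}{9\,\Nc^2}$ for every sequence of compatible estimators $\widehat\Pc_n$;
\item $\PP\{d(\widetilde\Pc_n,\Pc_n)\le\eps_n\log^2n\}\to0$ for arbitrary estimators $\widetilde\Pc_n$ and any $\eps_n\to0$.
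\end{enumerate}
\end{proposition}

The proof uses the fact that ties between large blocks occur only in isolated pairs. For a block $B$ of a partition $\pi$ of $[n]$, let $B(k)$ be its element of rank $k$, and put $B(|B|+1)=n+1$. Two blocks $B,B'$ with at least $k$ elements are tied at size $k$ if the real intervals $[B(k),B(k+1))$ and $[B'(k),B'(k+1))$ intersect. Let $\ell(B,B')$ be the largest such $k$, or $0$ if there is none.

Put $M=\lfloor L^{3/2}\rfloor$, and call a pair \emph{heavy} if $\ell(B,B')>M$. We say that $\pi$ is \emph{regular} if no block belongs to two heavy pairs, both blocks of each heavy pair have at least $2\ell(B,B')$ elements, and the sum of $\ell(B,B')\wedge M$ over all pairs is at most $L^{15/8}$.

\begin{lemma}\label{lem:reg}~
\begin{enumerate}[(i)]
\item $\|\gamma_{\1\{\ell\ge k\}}\|=O(k^{-1/2})$.
\item With probability tending to one, $\Pc_n$ is regular, and its heavy pairs are exactly the pairs of atoms with $b(x)\wedge b(y)\le L$ and $\ell>M$, with the same values of $\ell$, all at most $K$.
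\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi=\sum_{i\ge1}(\tau_i-1/i)$ and $\zeta_k=\sup_{j\ge k}\bigl|\sum_{i\ge j}(\tau_i-1/i)\bigr|$. By Doob's inequality, $\|\zeta_k\|^2\le4\sum_{i\ge k}i^{-2}\le8/k$. For $j\ge k$, the interval $I_j(x)$ lies within distance $\zeta_k+1/k$ of the point $b+\xi+\sum_{i<j}1/i$. So a tie at some size $j\ge k$ with a second atom, marked by primes, forces
\[
|b+\xi-b'-\xi'|\le\zeta_k+\zeta_k'+2/k.
\]
Hence $\gamma_{\1\{\ell\ge k\}}\le2\theta(\zeta_k+\E\zeta_k+2/k)$, which proves (i).

For (ii), say that a pair is born when its older block is. Consider the following events.
\begin{enumerate}[(a)]
\item $|T_n-L|\le L^{1/4}/2$.
\item No pair born by time $2L$ has $\ell>K$.
\item No pair born in $[L-L^{1/4},L+L^{1/4}]$ has $\ell>M$.
\item The sum of $\ell\wedge M$ over the pairs born by time $2L$ is at most $L^{15/8}$.
\item No atom born by time $2L$ belongs to two pairs with $\ell>M$.
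\item Every atom born by time $2L$ has $s_{2K}(x)-b(x)\le\log^2L$.
\end{enumerate}
Event (a) has probability tending to one by \eqref{eq:Tn}. By \eqref{eq:first}, \eqref{eq:tails} and Markov's inequality, (b), (c) and (d) fail with probabilities $O(LK^{-1/2})$, $O(L^{1/4}M^{-1/2})$ and $O(L^{-7/8}M^{1/2})$. By the Mecke equation and part (i), (e) fails with probability at most $2\theta L\|\gamma_{\1\{\ell>M\}}\|^2=O(L/M)$. Finally, (f) fails with probability $O(LK\e^{-\log^2L})$. All these bounds tend to zero.

Suppose that all six events hold and $n$ is large. Every tie in $\Pc_n$ is a tie of a pair of atoms born by time $T_n\le L+L^{1/4}$. If a pair born by time $L+L^{1/4}$ has $\ell>M$, then it is born before $L-L^{1/4}$ and has $\ell\le K$. Its younger block is born before the older one outgrows size $K$. By (f), both blocks thus exceed size $2K$ by time $L-L^{1/4}+2\log^2L<T_n$. Together with (d) and (e), this gives (ii).
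\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rec}]
We first describe all partitions $\pi'$ compatible with a fixed regular partition $\pi$. For each $k$, the union of the intervals $[B(k),B(k+1))$, $B\in\pi$, equals
\[
\{t\in[1,n+1):C_k(\pi|_{\lfloor t\rfloor})\ge1\},
\]
and hence is the same for $\pi'$. A left endpoint has rank $k$ and so is never a right endpoint. Thus the connected components of this union correspond to clusters of blocks connected by ties at size $k$, and each interval of $\pi'$ lies in one component. This has two consequences. If $B$ has no tie at size $k$, then $B(k)$ has the same successor in $\pi'$ as in $\pi$, or has none in both. If $B$ and $B'$ have more than $k$ elements and are tied at size $k$ only with each other, then the successors of $B(k)$ and $B'(k)$ are either kept or exchanged. Exchanging them is an involution on the class of compatible partitions.

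Let $\ell(B)=\max_{B'\ne B}\ell(B,B')$, with $\max\varnothing=0$, and discard the first $\ell(B)\wedge M$ elements of every block $B\in\pi$. At most $2L^{15/8}$ elements are discarded. By the above, the remaining set is closed under taking successors in $\pi'$. On this set, $\pi'$ can differ from $\pi$ only as follows. For a heavy pair $\{B,B'\}$, let $k_1<\ldots<k_r$ be its tie sizes exceeding $M$, and let $k_0=M$. For some of the $i\in[r]$, the elements of $B$ and $B'$ with ranks in $(k_{i-1},k_i]$ change places. Let $\eps_i(\pi')\in\{0,1\}$ indicate whether they do; this is the parity of the number of exchanges at $k_i,\ldots,k_r$. The involutions show that, for a uniformly chosen compatible $\pi'$, these indicators are independent fair bits, jointly over all $i$ and all heavy pairs.

For $\pi',\pi''$ compatible with $\pi$ and a heavy pair, put
\[
D=\sum_{i=1}^r(k_i-k_{i-1})\,\1\{\eps_i(\pi')\ne\eps_i(\pi'')\}.
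\]
On the remaining part of $B\cup B'$, each of $\pi',\pi''$ has two blocks. Their intersections form a $2\times2$ table with off-diagonal cells of size $D$ and diagonal cells of sizes $|B|-M-D$ and $|B'|-M-D$. By regularity, the latter two are at least $D$. A set on which the two partitions agree cannot meet two cells in the same row or column, so the least number of elements to be removed here is $2D$. Therefore,
\begin{equation}\label{eq:dist}
0\le d(\pi',\pi'')-2\sum_{\text{heavy pairs}}D\le2L^{15/8}.
\end{equation}

Now take $\pi=\pi''=\Pc_n$ on the events (a)--(f). The sum in \eqref{eq:dist} is largest when $D=\ell-M$ for every heavy pair. Using (d), we obtain
\begin{equation}\label{eq:maxU}
\max_{\pi'\in\Fc_n}d(\pi',\Pc_n)=U\bigl(2\ell\,\1\{\ell\le K\}\bigr)+o_\PP(L^2).
\end{equation}
Next, let $\Pc_n^*$ be the compatible estimator in which, for all $i$ and $k$, the $i$th smallest element of rank $k+1$ succeeds the $i$th smallest element of rank $k$. For a heavy pair $\{B,B'\}$ of $\Pc_n$, it places all the elements $B(k)\wedge B'(k)$, $M<k\le\ell+1$, into one block. The last of these belongs to the winner. So $D$ is the number of sizes in $(M,\ell]$ that the winner reaches second, and $0\le\nu-D\le M$. By (d) again,
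\begin{equation}\label{eq:starU}
d(\Pc_n^*,\Pc_n)=U\bigl(2\nu\,\1\{\ell\le K\}\bigr)+o_\PP(L^2).
\end{equation}

Let $\chi_n$ be either of the kernels in \eqref{eq:maxU} and \eqref{eq:starU}, divided by $L^2$. Since $\chi_n\le2L^{-2}\sum_{k\le K}\1\{\ell\ge k\}$, Lemma~\ref{lem:reg}(i) gives $L\|\gamma_{\chi_n}\|^2=O(K/L^3)\to0$. Removing the factor $\1\{\ell\le K\}$ changes $\psi_n$ by $O(LK^{-1/2})=o(1)$. By \eqref{eq:tails}, for $x>0$,
\[
\theta^2L\,\rho\{2\ell>xL^2\}\to2\theta^2\sqrt{\frac2{\pi x}},\qquad
\theta^2L\,\rho\{2\nu>xL^2\}\to\frac{4\theta^2}3\sqrt{\frac2{\pi x}}.
\]
The measure $\rho$ is finite on $\{\ell\ge1\}$, and $a\sqrt{2/(\pi x)}$ is the tail of the L\'evy measure of the $\frac12$-stable variable $a^2/\Nc^2$. By the classical criterion for attraction to a positive stable law (Sections XIII.6 and XVII.5 in \cite{F71}), $\psi_n$ converges to the characteristic exponent of this variable, with $a=2\theta^2$ and $a=4\theta^2/3$, respectively. Lemma~\ref{lem:U} with $a_n=0$ now proves (i), as well as (ii) for $\Pc_n^*$.

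Let $\widehat\Pc_n$ be any compatible estimator. With probability tending to one, $\Fc_n$ contains a regular partition. Condition on such a history and fix a regular $\pi\in\Fc_n$. As $\Pc_n$ is uniform on $\Fc_n$, the conditional law of the sum in \eqref{eq:dist} with $\pi''=\Pc_n$ is the same for $\pi'=\widehat\Pc_n$ as for $\pi'=\Pc_n^*$. This proves (ii).

Finally, let $\widehat\Pc_n$ be a member of $\Fc_n$ nearest to $\widetilde\Pc_n$. The triangle inequality gives $d(\widehat\Pc_n,\Pc_n)\le2d(\widetilde\Pc_n,\Pc_n)$, so (iii) follows from (ii).
\end{proof}

\subsection{The two-parameter process}

Let $0<\alpha<1$ and $\theta>-\alpha$. In the $(\alpha,\theta)$-CRP, the element $n+1$ is added to a block $B$ with probability $\frac{|B|-\alpha}{\theta+n}$ and otherwise forms a new block. Given its history, $\Pc_n$ is again uniform on $\Fc_n$, and \eqref{eq:prod} still holds. We need two known facts; see Section~3.3 in \cite{P06} and Section~2.1 in \cite{GW26}. The number of blocks satisfies $|\Pc_n|/n^\alpha\to S_\alpha\in(0,+\infty)$ a.s. Also, the law of the entire $(\alpha,\theta)$-process is absolutely continuous with respect to that of the $(\alpha,0)$-process.

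\begin{proposition}\label{prop:alpha}
Let $\beta=\frac2{1+\alpha}$. In the $(\alpha,\theta)$-CRP with $0<\alpha<1$ and $\theta>-\alpha$,
\[
\frac{H_n}{|\Pc_n|^\beta}\to A_\alpha=\frac1{\alpha(1+\alpha)}\Bigl(\frac\alpha{\Gamma(1-\alpha)}\Bigr)^\beta\sum_{j=2}^\infty\frac{\Gamma(j-\beta)}{j!}\log_2j!\qquad\text{a.s.}
\]
In particular, $H_n\sim A_\alpha S_\alpha^\beta\,n^{2\alpha/(1+\alpha)}$ a.s.
\end{proposition}

\begin{proof}
By absolute continuity, we may assume that $\theta=0$. We modify $\eta$ so that births have intensity $\alpha\e^{\alpha b}\,\dd b$ on $\R$ and $\tau_k$ has rate $k-\alpha$. Multiplying the jump rates and the survival probabilities, we find that the density of the event that $(T_1,\ldots,T_n)=(t_1,\ldots,t_n)$ and the induced partition is a given $\pi$ with $j$ blocks equals
\[
\alpha^j\prod_{B\in\pi}\frac{\Gamma(|B|-\alpha)}{\Gamma(1-\alpha)}\cdot\exp\Bigl\{j\alpha t_n-\e^{\alpha t_n}-\sum_{m=1}^n(t_n-t_m)\Bigr\}.
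\]
Its integral over $t_1<\ldots<t_n$ is $\frac{\alpha^{j-1}(j-1)!}{(n-1)!}\prod_{B\in\pi}\frac{\Gamma(|B|-\alpha)}{\Gamma(1-\alpha)}$, the probability of $\pi$ in the $(\alpha,0)$-CRP. So $\eta$ generates this process, and $H_n=X(T_n)$, where $X=\sum_{k\ge1}X_k$ and the $X_k$ are defined as in the proof of Lemma~\ref{lem:red}.

Put
\[
m_k(t)=\frac{\alpha\,\Gamma(k-\alpha)}{\Gamma(1-\alpha)\,k!}\,\e^{\alpha t}.
\]
Blocks reach size $k$ with intensity $\alpha\e^{\alpha t}\prod_{i<k}\E\,\e^{-\alpha\tau_i}=km_k(t)$. Hence the number of blocks of size $k$ at time $t$ is Poisson with mean $m_k(t)$, and blocks leave this size with intensity $(k-\alpha)m_k(t)$. By the Mecke equation,
\[
\E X_k(t)=\int_{-\infty}^t(k-\alpha)m_kF(m_k)\,\dd s=\frac{k-\alpha}\alpha\,\Phi(m_k(t)),\qquad
\Phi(z)=\int_0^zF(v)\,\dd v=\E\log_2Z_z!.
\]
Define $r=r(t)$ by $r^{1+\alpha}=\alpha\e^{\alpha t}/\Gamma(1-\alpha)$, so that $m_k(t)=(r/k)^{1+\alpha}(1+O(1/k))$. Since $\Phi(z)\le\min\{z^2,z\log_2(1+z)\}$, we have, uniformly in $k$ and $t$,
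\begin{equation}\label{eq:dom}
\E X_k(t)=O\Bigl(r\min\bigl\{(k/r)^{-(1+\alpha)/2},\,(k/r)^{-1-2\alpha}\bigr\}\Bigr).
\end{equation}
The minimum is a decreasing integrable function of $y=k/r$. By dominated convergence and the substitution $z=y^{-1-\alpha}$, as $t\to\infty$,
\begin{equation}\label{eq:EX}
\frac{\E X(t)}{r^2}\to\frac1\alpha\int_0^{+\infty}y\,\Phi(y^{-1-\alpha})\,\dd y
=\frac1{\alpha(1+\alpha)}\sum_{j=2}^\infty\frac{\Gamma(j-\beta)}{j!}\log_2j!.
\end{equation}

We next show that $X(t)$ is concentrated. By \eqref{eq:dom}, the sizes $k$ outside $[r^{0.9},r^{1.1}]$ contribute $O(r^{2-(1-\alpha)/20}+r^{2-\alpha/5})$ to $\E X(t)$. For the other sizes, we use \eqref{eq:poinc}. An added atom $x$ affects $X_k(t)$ only if $s_{k-1}(x)\le t$, and the set of such $x$ has intensity measure $km_k(t)/\alpha$. The change is at most the number of $y\in\eta$ for which $I_k(y)$ meets $I_k(x)\cap(-\infty,t]$. This number is Poisson with mean at most $m_k(t)(1+k\tau_k)$, and $\tau_k$ is independent of $s_{k-1}(x)$. Therefore,
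\[
\Var X_k(t)=O\bigl(km_k(t)^2+km_k(t)^3\bigr).
\]
For $k\in[r^{0.9},r^{1.1}]$, we have $m_k(t)=O(r^{0.2})$, so this variance is $O(r^{1.7})$. The corresponding standard deviations sum to $O(r^{1.95})$. Altogether, $\E|X(t)-\E X(t)|=O(r^{2-\delta})$ for some $\delta>0$.

Since $r$ grows exponentially in $t$, the Borel--Cantelli lemma shows that $X(t)/r^2$ converges a.s.\ to the limit in \eqref{eq:EX} along $t\in\eps\N$, for each $\eps>0$. As $X$ is non-decreasing and $r(t+\eps)/r(t)=\e^{\alpha\eps/(1+\alpha)}$, letting $\eps\to0$ extends the convergence to all $t\to\infty$. Finally, $|\Pc_n|\sim\e^{\alpha T_n}$ a.s.\ by the strong law for the Poisson process of births. Hence $r(T_n)^2\sim\bigl(\alpha|\Pc_n|/\Gamma(1-\alpha)\bigr)^\beta$, and the claim follows.
\end{proof}

By \eqref{eq:dom}, the loss for $\alpha>0$ comes mainly from sizes of order $n^{\alpha/(1+\alpha)}$, the critical scale of \cite{BKW24,GW26}. Those papers describe one count on this scale, at one time or in a short window, while Proposition~\ref{prop:alpha} involves all sizes over the whole history. We have not determined the fluctuations of $H_n$ for $\alpha>0$.

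\end{document}
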